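\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{Multilevel splitting with uniformly occupied thresholds:\\ an oracle inequality and its optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We ask how splitting thresholds whose $s$ faces are equally occupied compare with the best thresholds. The faces are level sets of $s$ arbitrary score functions. We give an unbiased algorithm which keeps $N$ particles on each face, places the thresholds on the fly, and uses about $sN\log_2(1/p)$ particles to estimate a probability $p$. For every absorbed Markov chain and every $N$, its mean absolute error is at most twice the standard deviation of the best splitting scheme of cost $N$ that can be built on these scores with full knowledge of the chain. No mixing, regularity or small noise assumption is made. The overhead $s\log(1/p)$ is optimal, up to an absolute constant, among all simulation algorithms. The first moment is also optimal: no unbiased algorithm with a deterministic budget has such a guarantee in $L^\beta$ for any $\beta>1$.

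\medskip\noindent\textbf{Keywords:} splitting; rare events; occupancy measure; adaptive thresholds; reaction coordinate; oracle inequality

\section{Introduction}

Crude Monte Carlo needs of order $1/p$ trajectories to estimate the probability $p$ that a Markov process reaches a target $B$. Splitting reduces this cost by placing nested thresholds on the way to $B$ and replicating the particles that enter them \citep{GHSZ}. In dimension two or more, the gain depends on the shape of the thresholds. The reference choice is given by the level sets of $f(y)$, the probability of reaching $B$ from $y$. But $f$ is unknown. One usually has several candidate scores, and does not know which of them matter or how their scales compare.

\citet{LL} cut each threshold into $s$ pieces and isolate the part of the variance that is due to its shape. This part vanishes when $f$ is constant on each threshold. Their numerical application, however, deforms the thresholds with another aim, which is to make the occupancy measure (the law of the entrance point) uniform. These are different requirements. The first concerns the future of a particle and depends on the target, whereas the second concerns its past and can be observed. They prove no guarantee for the second, and they end by asking for an algorithm that places multidimensional thresholds on the fly. We are thus led to the following question, which we study in their discrete framework: \emph{how much is lost, relative to the best thresholds, by merely making the $s$ pieces equally occupied?}

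Related principles are used in practice. The weighted ensemble method keeps equally many particles in each bin of a partition \citep{HK}. Generalized subset simulation treats several responses at once by taking the union of their intermediate events \citep{LMC}. The closest method is the contour forward flux sampling of \citet{DS}, which builds interfaces with uniform flux on a grid. Its authors give numerical evidence that this helps when only several imperfect scores are known. To our knowledge, none of these methods has been proved to compete with the best choice of thresholds.

The theory of adaptive multilevel splitting \citep{CG} deals with a single score. The estimator is unbiased \citep{BGGLR}, and it is well understood at finite sample size in the idealized case \citep{BLR}. For a general score, \citet{CDGR} prove a central limit theorem and the bound $6/N$ on the mean square error. This bound controls the relative error only when $N\gg p^{-2}$. \citet{CMR} characterize the good scores in the small noise limit, taken after $N\to\infty$. For thresholds fixed in advance, relative error bounds follow from uniform comparisons of the success probabilities on each threshold \citep{CDG}, or from a subsolution of a Hamilton--Jacobi equation \citep{DD,BLS}.

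In this paper, we compare uniform occupancy with all the splitting schemes driven by an importance function $\max_i\phi_i(\xi_i)$. Here $\xi_1,\dots,\xi_s$ are the scores and the $\phi_i$ are arbitrary nondecreasing functions. Theorem~\ref{th:main} shows that a simple algorithm, which is given only the scores, matches the best of these schemes at $O(s\log(1/p))$ times its cost. The bound holds at every sample size and for every chain. We know of no earlier bound of this kind for an adaptive splitting algorithm, even when $s=1$. Theorem~\ref{th:lower} shows that no algorithm has a smaller overhead.

Section~\ref{sec:def} constructs uniformly occupied thresholds and presents the algorithm, which is analysed in Section~\ref{sec:an}. Sections~\ref{sec:cost} and~\ref{sec:mom} establish the optimality of the cost and of the moment. We then conclude with some perspectives. The proofs are gathered in the appendices.

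\section{Multilevel splitting with uniform occupancy}\label{sec:def}

\subsection{Scores, thresholds and fixed schemes}

Let $(Y_t)_{t\in\mathbb N}$ be a Markov chain with kernel $P$ on a measurable space $E$, for instance the Euler scheme of a diffusion. It is stopped at the time $\zeta$ when it enters one of two disjoint sets $A$ and $B$. We assume only that $\zeta$ is almost surely finite from every state. The chain starts from a point $O$ of $E^\circ=E\setminus(A\cup B)$. We set
\[
f(y)=\PP_y(Y_\zeta\in B),\qquad p=f(O),\qquad \Gamma f=P(f^2)-f^2 .
\]

\paragraph{Admissible thresholds.} The \emph{scores} are measurable functions $\xi_1,\dots,\xi_s:E^\circ\to\R$. A set is \emph{admissible} if it has the form $\bigcup_i\xi_i^{-1}(H_i)$, where each $H_i$ is an upper half-line (open, closed, empty or equal to $\R$). The superlevel sets of the functions $\max_i\phi_i(\xi_i)$, with $\phi_i$ nondecreasing, are admissible.

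For example, linear scores give the complements of all convex polytopes with prescribed normals. If the plane is cut into $s$ sectors, and $\xi_i$ equals $|y|$ on the $i$-th sector and $0$ elsewhere, we get all thresholds made of $s$ circular arcs with separate radii.

A \emph{ladder} is a finite sequence $E^\circ=B_0\supset B_1\supset\dots\supset B_M$ of admissible sets. Let $\tau_k=\zeta\wedge\inf\{t\ge0:Y_t\in B_k\}$ and $\tau_{M+1}=\zeta$. For $0\le k\le M$, define
\[
\gamma_k=\PP(\tau_k<\zeta),\qquad \Delta_k=f(Y_{\tau_{k+1}})-f(Y_{\tau_k}),\qquad v_k=\E[\Delta_k^2].
\]
In the notation of \citet{LL}, $\gamma_k$ and $v_k$ correspond to $\gamma_k(\ind)$ and $\gamma_k(\Gamma_{k+1}(f_{k+1}))$. We allow the chain to reach $B$ without entering all the thresholds.

\paragraph{Fixed schemes.} A \emph{fixed scheme} consists of a ladder and of positive integers $r_0,R_1,\dots,R_M$. It starts $r_0$ particles from $O$. A particle whose line enters $B_k$ for the first time is replaced by $R_k$ independent copies, each of weight $1/r_k$, where $r_k=r_0R_1\cdots R_k$. The estimator $\widetilde p$ is the total weight absorbed in $B$.

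Throughout, the \emph{cost} of an algorithm is the mean number of particles that it starts. This is the cost $C^{(0)}$ of \citet{LL}. Generation $k$ adds to the weighted sum of the values of $f$ a sum of conditionally independent centred terms. These contributions are orthogonal, which gives the usual formulas
\begin{equation}\label{eq:fixed}
\Var(\widetilde p)=\sum_{k=0}^M\frac{v_k}{r_k}=\E\sum_{t<\zeta}\frac{\Gamma f(Y_t)}{r_{k(t)}},\qquad \Cost(\widetilde p)=\sum_{k=0}^Mr_k\gamma_k,
\end{equation}
where $k(t)=\max\{k:\tau_k\le t\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:W}
\Var(\widetilde p)\Cost(\widetilde p)\ge\W^2,\qquad\text{where}\quad \W=\sum_{k=0}^M\sqrt{\gamma_kv_k}.
\end{equation}
Thus $\W$ measures the quality of the ladder. Since $\Delta_k=0$ unless $\tau_k<\zeta$, and $\sum_k\Delta_k=\ind_B(Y_\zeta)-p$, we also have
\begin{equation}\label{eq:Wp}
\W\ge\sum_k\E|\Delta_k|\ge2p(1-p).
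\end{equation}

\subsection{Uniformly occupied thresholds}

Suppose first that the law of the chain is known. For $\ell\in[0,\infty]^s$, let $D(\ell)=\bigcup_i\{\xi_i>\ell_i\}$. Its $i$-th \emph{face} consists of the points at which $i$ is the least index with $\xi_i>\ell_i$. Let $g_i(\ell)$ be the probability that the chain enters $D(\ell)$ and that its entrance point lies in the $i$-th face. The next statement excludes ties. Its hypotheses are used nowhere else.

\begin{prop}\label{prop:ideal}
Assume that $\xi_i\ge0$, $\xi_i(O)=0$ and $\PP(t<\zeta,\ \xi_i(Y_t)=x)=0$ for all $i$, all $t\ge1$ and all $x\ge0$. Let $0<a\le1$.
\begin{itemize}
\item[(i)] There is a least vector $\ell(a)$ such that $g_i\le a$ for all $i$. The sets $U(a)=D(\ell(a))$ shrink as $a$ decreases. If $sa<\PP(\zeta>1)$, then $g_i(\ell(a))=a$ for all $i$.
\item[(ii)] $U(a)$ contains every admissible set which is entered with probability less than $a$.
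\item[(iii)] The fixed scheme with thresholds $U(2^{-j}/s)$, $1\le j\le K$, and with $r_0=sN$ and $R_j=2$, has cost at most $sN(K+1)$. For every ladder, its variance is at most
\[
\frac2N\sum_{k=0}^M\gamma_kv_k+\frac{p\,2^{-K}}{sN}.
\]
\end{itemize}
\end{prop}

Property (ii) explains why uniform occupancy is useful. It does not make $f$ constant on the thresholds. It ensures instead that the particles are split no later than under any competing scheme with a comparable population, at the price of $s$ times more particles.

\subsection{The algorithm}\label{sec:algo}

Computing $U(a)$ is itself a rare event problem, so we impose uniform occupancy on the particles directly. Fix integers $N,K\ge1$. Each of the $s$ faces has $N$ \emph{seats}, and a living particle is either seated or \emph{free}. The current level $\ell_i$ of face $i$ is the smallest value of $\xi_i$ among its $N$ occupants.

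\begin{description}
\item[Initialization:] Fill each seat with a particle located at $O$, of weight $1/(sN)$.
\item[Step $j$ $(1\le j\le K)$:] Halve the weight of each seated particle and create a free copy of it, with the same weight (\emph{doubling}). Then, as long as there is a free particle, take one and let $y$ be its position.
\begin{itemize}
\item If $\xi_i(y)>\ell_i$ for some $i$, it takes the seat of an occupant of face $i$ whose score $\xi_i$ equals $\ell_i$. That occupant becomes free (\emph{exchange}).
\item Otherwise it makes one transition of the chain (\emph{move}). If it is absorbed, it is set aside and its weight no longer changes.
\end{itemize}
\item[Final step:] Move the $sN$ seated particles until they are absorbed. Return the total weight $\widehat p$ absorbed in $B$ since the start.
\end{description}

All choices are made by some fixed deterministic rule. Exactly $sN(K+1)$ particles are created, and each of them makes finitely many moves almost surely. An exchange strictly increases the sum of the seated scores, so there are finitely many exchanges between two moves. Hence the algorithm terminates.

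The levels never decrease. At the end of a step, therefore, each seated particle is at the first entrance of its line in $\bigcup_i\{\xi_i>\ell_i\}$, up to ties, and each face holds exactly $N$ particles. The algorithm is unchanged if each score undergoes its own strictly increasing transformation. It distinguishes $A$ from $B$ only in the final count.

\section{Algorithm analysis}\label{sec:an}

\subsection{The error of the estimator}

\begin{theorem}\label{th:main}
The estimator $\widehat p$ is unbiased. For all $N,K\ge1$ and for every ladder,
\begin{align}
\E|\widehat p-p|&\le\frac{\W}{\sqrt N}+\sqrt{\frac{p\,2^{-K}}{sN}},\label{eq:L1}\\
\Var(\widehat p)&\le\frac1N\sum_{k=0}^M\gamma_kv_k+\frac{\W}{sN^2}+\frac{p\,2^{-K}}{sN}.\label{eq:L2}
\end{align}
In particular, if $2^{-K}\le p\le1/2$, then for every fixed scheme $\widetilde p$,
\begin{equation}\label{eq:oracle}
\E|\widehat p-p|\le2\sqrt{\frac{\Var(\widetilde p)\Cost(\widetilde p)}{N}}.
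\end{equation}
\end{theorem}

The ladder plays no role in the algorithm. One may therefore optimise the right-hand sides over the number, the positions and the shapes of the thresholds. The middle term of \eqref{eq:L2} is only of order $p/N^2$ even for a good ladder, so \eqref{eq:L1} is the bound that controls the relative error at moderate $N$. We return to this point in Section~\ref{sec:mom}.

The following consequence needs only the existence of a good combination of the scores.

\begin{cor}\label{cor}
Let $0<p\le1/2$ and $K=\lceil\log_2(1/p)\rceil$. Assume that $f(Y_{t+1})\le\rho f(Y_t)$ almost surely, and that $f\le\max_i\phi_i(\xi_i)\le\kappa f$ on $E^\circ$ for some nondecreasing functions $\phi_i$. Then
\[
\E\Big|\frac{\widehat p}{p}-1\Big|\le\frac{1+K\sqrt{2\kappa\rho}}{\sqrt N}.
\]
\end{cor}

\begin{rem}\label{rem}
The order of magnitude of $p>0$ need not be known. Take $K$ large, and go to the final step as soon as the weight absorbed in $B$ at the end of step $j$ is at least $2^{-j}$. The estimator stays unbiased, and \eqref{eq:L1} holds with $p+2^{-K}$ in place of $2^{-K}$. The number of steps exceeds $\lceil\log_2(4/p)\rceil$ with probability at most $\W/(p\sqrt N)$.
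\end{rem}

\subsection{Comparison with a single importance function}

One could instead merge the scores in advance into one function $\Psi$, such as their sum or their maximum, and optimise its levels. Whatever $\Psi$ is, this may lose the whole benefit of splitting.

\begin{prop}\label{prop:single}
For every $n\ge1$, there is a finite space with two scores that has the following property. For every $\Psi:E^\circ\to\R$, some chain on this space has $p=2^{-n}$ and satisfies:
\begin{itemize}
\item[(i)] every fixed scheme based on the single score $\Psi$ has $\Var\cdot\Cost\ge p(1-p)/4$;
\item[(ii)] some ladder based on the two scores has $\W^2\le5n^2p^2$.
\end{itemize}
\end{prop}

On this chain, fixed schemes based on $\Psi$ need of order $2^n$ particles to have a bounded relative variance. The algorithm of Section~\ref{sec:algo} reaches any given relative precision with $O(n^3)$ particles.

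\section{Algorithm optimality: the cost}\label{sec:cost}

By \eqref{eq:oracle}, we match a fixed scheme with $O(s\log(1/p))$ times as many particles. One might hope to do better by learning which scores and which levels matter. We show that this is impossible in general.

A \emph{simulation algorithm} knows $E$, $A$, $B$, $O$ and the scores, but not $P$. It may start particles at any states, and move living particles and observe the results, in any adaptive and randomized way. It may be biased. Let $\mathcal C(s,n,\eps,C)$ be the class of problems with $s$ scores and $2^{-n}\le p\le1/2$ for which some fixed scheme has cost at most $C$ and variance at most $\eps^2p^2$. Let $C^*$ be the infimum of the worst-case cost on this class, over the simulation algorithms whose output $\check p$ satisfies
\[
\PP(|\check p-p|\le\eps p)\ge3/4\quad\text{on the whole class.}
\]

\begin{theorem}\label{th:lower}
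Let $s,n\ge1$, $0<\eps\le1/4$ and $480\,sn^2/\eps^2\le C\le2^{n/2}/s$. Then
\[
\frac{snC}{7000}\le C^*\le130\,snC.
\]
The upper bound is achieved by the algorithm of Section~\ref{sec:algo} with $K=n$ and $N=\lceil64C\rceil$. The lower bound holds even if $p$ is known within a factor $2$.
\end{theorem}

Uniform occupancy is thus a minimax way of choosing thresholds. The reason is that a rare shortcut to the target may be hidden on any of $s$ faces and at any of about $n$ levels. A scheme that knows the chain spends its budget at that place, while an algorithm has to examine them all.

\section{Algorithm optimality: the moment}\label{sec:mom}

The left-hand side of \eqref{eq:oracle} is a first moment. For unbiased algorithms with a deterministic budget, it cannot be replaced by any higher moment, even with an overhead polynomial in $\log(1/p)$.

\begin{prop}\label{prop:moment}
For every $\beta>1$, there are $c>0$ and, for infinitely many $n$, a finite chain with two scores and $2^{-n-1}\le p\le2^{-n}$ such that:
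\begin{itemize}
\item[(i)] some fixed scheme has $\Var\cdot\Cost\le18n^2p^2$;
\item[(ii)] if a simulation algorithm is unbiased for all chains on this space, never starts more than $L$ particles, and satisfies $\|\check p-p\|_{L^\beta}\le p$ on this chain, then $L\ge2^{cn}/6$.
\end{itemize}
\end{prop}

On these chains, our algorithm has a small relative error in $L^1$ at cost $O(n^3)$. Judging it by its variance would wrongly suggest that it needs an exponential cost.

\section{Conclusion and perspectives}

Keeping the $s$ faces of the thresholds equally occupied requires no information on the chain. It matches the best fixed scheme on the same faces up to a factor $s\log(1/p)$ in cost, and this factor cannot be improved.

Two restrictions remain. First, the cost counts particles. If $\E_y[\zeta]\le\theta$ for all $y$, the algorithm makes at most $\theta sN(K+1)$ moves on average, but we prove no oracle inequality for the running time when lifetimes vary greatly. Second, the competing schemes only split particles and never kill them. It would be interesting to remove both restrictions, perhaps by equalising the work done on the faces instead of their occupancy.

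\appendix

\section{The martingales of the particle system}\label{app:mart}

We index the run by its elementary operations $m=0,1,\dots$ (doublings, exchanges and moves), and freeze it when it ends. Let $\G_m$ be generated by the first $m$ operations. The nature of operation $m+1$ and the particles involved are $\G_m$-measurable. All living particles have the same weight $w_m$, which is nonincreasing in $m$.

Each particle $u$, living or absorbed, has a weight $w(u)$ and a history $\omega_u=(y_0,\dots,y_t)$, which includes the path of its ancestors. For a bounded functional $F$ of the trajectory, let $\overline F(\omega)$ be the mean of $F$ over the trajectories that begin with $\omega$ and continue according to $P$. After $m$ operations, set
\[
\nu_m(F)=\sum_uw(u)\overline F(\omega_u).
\]
The weights sum to $1$, and $\nu_0(F)=\E[F]$. Martingales of this type are the usual tool for proving unbiasedness; see \citet{BGGLR}.

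\begin{lem}\label{lem}
The process $\nu_m(F)$ is a bounded martingale. For finite stopping times $T\le T'$,
\[
\E\big[(\nu_{T'}(F)-\nu_T(F))^2\mid\G_T\big]\le w_T\,\nu_T(F^2).
\]
\end{lem}

\begin{proof}
Let $Z_m=\sum_uw(u)\overline F(\omega_u)^2$. By Jensen's inequality, $0\le Z_m\le\nu_m(F^2)$. Doublings and exchanges change neither $\nu_m(F)$ nor $Z_m$. A move of $u$ changes $\overline F(\omega_u)$ by a conditionally centred amount, with some conditional variance $\sigma_m^2$. Put $\sigma_m=0$ for the other operations. Then $\nu_m(F)$ is a martingale, and
\[
\E[(\nu_{m+1}(F)-\nu_m(F))^2\mid\G_m]=w_m^2\sigma_m^2,\qquad \E[Z_{m+1}-Z_m\mid\G_m]=w_m\sigma_m^2.
\]
We sum over $T\le m<T'$ and use $w_m\le w_T$. The quantity to be bounded is then at most
\[
w_T\,\E[Z_{T'}-Z_T\mid\G_T]\le w_T\,\E[\nu_{T'}(F^2)\mid\G_T]=w_T\,\nu_T(F^2).\qedhere
\]
\end{proof}

\section{Proofs of the upper bounds}

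\begin{proof}[Proof of Proposition \ref{prop:ideal}]
(i) We use a least supersolution argument, as in Perron's method. Fix $\ell\in[0,\infty]^s$. Almost surely, the numbers $\xi_i(Y_t)$, $1\le t<\zeta$, are finitely many and differ from $\ell_i$. Moreover, $O$ belongs to no set $D(\ell')$. So the entrance face is almost surely locally constant at $\ell$, and $g_i$ is continuous by dominated convergence. A trajectory that enters through face $i$ still does so when another level is raised. Hence $g_i$ is nondecreasing in $\ell_{i'}$ for $i'\ne i$.

The set $\Lambda=\{\ell:g_i(\ell)\le a\text{ for all }i\}$ is compact and contains $(\infty,\dots,\infty)$. It is stable under coordinatewise minimum: if $\ell_i\le\ell_i'$, then $g_i(\ell\wedge\ell')\le g_i(\ell)$. A minimiser $\ell(a)$ of $\sum_i\arctan\ell_i$ on $\Lambda$ is therefore its least element. As $a$ decreases, $\Lambda$ shrinks, so $\ell(a)$ increases and $U(a)$ shrinks.

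If $\ell_i(a)>0$ and $g_i(\ell(a))<a$, we could lower $\ell_i(a)$ slightly and stay in $\Lambda$. Consequently,
\begin{equation}\label{eq:slack}
\ell_i(a)>0\quad\Longrightarrow\quad g_i(\ell(a))=a.
\end{equation}
If some $\ell_i(a)=0$, then $Y_1\in U(a)$ almost surely on $\{\zeta>1\}$, so $\PP(\zeta>1)\le sa$. This proves (i).

(ii) Let $D=\bigcup_i\xi_i^{-1}(H_i)$ contain a point outside $U(a)$. Then, for some $i$, $H_i$ contains a number that is at most $\ell_i(a)$. If $\ell_i(a)=0$, then $O\in D$. Otherwise $D$ contains the $i$-th face of $U(a)$, and \eqref{eq:slack} applies. In both cases $D$ is entered with probability at least $a$.

(iii) Put $a_j=2^{-j}/s$, so that $r_j=N/a_j$. The set $U(a_j)$ is entered with probability at most $sa_j$, which gives the cost. Now fix a ladder and a time $t$ with $\tau_k\le t<\tau_{k+1}$. Let $j$ be the number of sets $U(a_1),\dots,U(a_K)$ entered by time $t$. If $j<K$, then $B_k\not\subset U(a_{j+1})$. By (ii), $a_{j+1}\le\gamma_k$, that is, $1/r_j\le2\gamma_k/N$. If $j=K$, then $1/r_j=2^{-K}/(sN)$. We conclude by \eqref{eq:fixed}, since $\E\sum_{\tau_k\le t<\tau_{k+1}}\Gamma f(Y_t)=v_k$ and $\sum_kv_k\le p$.
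\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $F=\ind_B(Y_\zeta)$. The final value of $\nu_m(F)$ is $\widehat p$, so $\widehat p$ is unbiased by Lemma~\ref{lem}. Let $S$ be the time at which step $K$ ends, and fix a ladder. Since $F=p+\sum_k\Delta_k$,
\begin{equation}\label{eq:dec}
\widehat p-p=\sum_{k=0}^M\nu_S(\Delta_k)+\big(\widehat p-\nu_S(F)\big).
\end{equation}
By Lemma~\ref{lem} and $F^2=F$, the last term satisfies
\begin{equation}\label{eq:last}
\E[(\widehat p-\nu_S(F))^2\mid\G_S]\le w_S\,\nu_S(F).
\end{equation}
Its second moment is therefore at most $p\,2^{-K}/(sN)$.

Fix $k$. Let $T$ be the first $m<S$ such that operation $m+1$ is a move from a point of $B_k$, with $T=S$ if there is none. This is a stopping time. Let $I_k=\ind\{\tau_k<\zeta\}$. We make two observations.

\emph{No error has been made on $\Delta_k$ at time $T$.} Every history $(y_0,\dots,y_t)$ present at time $T$ has $y_0,\dots,y_{t-1}\notin B_k$. Hence $\tau_k\ge t$ on all its continuations. Optional stopping for the bounded martingale $f(Y)$ shows that $\overline{\Delta_k}$ vanishes on this history. Thus $\nu_T(\Delta_k)=0$.

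\emph{The weight at time $T$ is small.} Suppose that $T<S$, and let $y\in B_k=\bigcup_i\xi_i^{-1}(H_i)$ be the position of the particle about to move. Choose $i$ with $\xi_i(y)\in H_i$. The particle is allowed to move, so $\xi_i(y)\le\ell_i$. All the $N$ occupants of face $i$ therefore lie in $B_k$, and $\overline{I_k}=1$ on their histories. Thus
\[
Nw_T\le\nu_T(I_k)\quad\text{on }\{T<S\}.
\]

On $\{T=S\}$ we have $\nu_S(\Delta_k)=0$. In all cases, Lemma~\ref{lem} now gives
\begin{equation}\label{eq:key}
\E[\nu_S(\Delta_k)^2\mid\G_T]\le\frac1N\,\nu_T(I_k)\,\nu_T(\Delta_k^2).
\end{equation}
By optional stopping, the two random factors on the right have means $\gamma_k$ and $v_k$. They may be strongly correlated, so we take the square root before the expectation. The conditional Jensen inequality and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:each}
\E|\nu_S(\Delta_k)|\le\frac1{\sqrt N}\,\E\sqrt{\nu_T(I_k)\,\nu_T(\Delta_k^2)}\le\sqrt{\frac{\gamma_kv_k}N}.
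\end{equation}
Summing in \eqref{eq:dec} proves \eqref{eq:L1}.

For the variance, note that $\overline{\Delta_k}(Y_0,\dots,Y_t)=f(Y_{t\wedge\tau_{k+1}})-f(Y_{t\wedge\tau_k})$. A move therefore changes at most one of the martingales $\nu_m(\Delta_k)$, and the terms of \eqref{eq:dec} are orthogonal. Lemma~\ref{lem}, applied between $0$ and $T$, and the bound $|\Delta_k|\le1$ give
\[
\Var\nu_T(I_k)\le\frac{\gamma_k}{sN},\qquad\Var\nu_T(\Delta_k^2)\le\frac{v_k}{sN}.
\]
Hence $\E[\nu_T(I_k)\nu_T(\Delta_k^2)]\le\gamma_kv_k+\sqrt{\gamma_kv_k}/(sN)$. Taking expectations in \eqref{eq:key} proves \eqref{eq:L2}.

Finally, let $2^{-K}\le p\le1/2$. The last term of \eqref{eq:L1} is at most $p/\sqrt N$, and $p\le\W$ by \eqref{eq:Wp}. So \eqref{eq:oracle} follows from \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Necessarily $\kappa,\rho\ge1$. Take $M=K-1$ and $B_k=\{\max_i\phi_i(\xi_i)\ge2^kp\}$ for $1\le k\le M$. On $B_k$ we have $f\ge2^kp/\kappa$, so Doob's inequality gives $\gamma_k\le\kappa2^{-k}$. This also holds for $k=0$.

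For $k<M$, we have $f(Y_t)<2^{k+1}p$ when $t<\tau_{k+1}$. Hence $f(Y_{\tau_{k+1}})\le\rho2^{k+1}p$. The same bound holds for $k=M$, since $2^Kp\ge1$. As $\E f(Y_{\tau_{k+1}})=p$, we get $v_k\le\E f(Y_{\tau_{k+1}})^2\le\rho2^{k+1}p^2$. Thus $\W\le Kp\sqrt{2\kappa\rho}$, and we apply \eqref{eq:L1}.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
Let $S$ be the time at which the final step begins. Lemma~\ref{lem} and \eqref{eq:dec}--\eqref{eq:each} are unchanged. The stopping rule gives $sNw_S\le\nu_S(F)+2^{-K}$. By \eqref{eq:last} and the Cauchy--Schwarz inequality, $\E|\widehat p-\nu_S(F)|\le\sqrt{p(p+2^{-K})/(sN)}$.

Now let $j=\lceil\log_2(4/p)\rceil$, and let $S'$ be the earlier of $S$ and the end of step $j$. The living particles have total weight $2^{-j}$ at the end of step $j$. If step $j+1$ takes place, it follows that $\nu_{S'}(F)<2^{1-j}\le p/2$. This event has probability at most
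\[
\frac2p\,\E(p-\nu_{S'}(F))_+=\frac1p\,\E|\nu_{S'}(F)-p|\le\frac{\W}{p\sqrt N},
\]
where we used \eqref{eq:each} with $S'$ in place of $S$.
\end{proof}

\section{Proofs of the lower bounds}

All the examples are \emph{stars}. The set $E^\circ$ consists of $O$ and of $s$ arms $\{(i,k):0\le k<n_i\}$. The target consists of the end points $(i,n_i)$, and $A$ is a single point. The score $\xi_i$ equals $k+1$ at $(i,k)$ and $0$ off arm $i$. From $O$, the chain goes to $(i,0)$ with probability $1/s$. Afterwards it either advances along its arm or is killed, that is, sent to $A$.

Let $\pi(y)$ be the probability of visiting $y$. Let $r:E^\circ\to\{1,2,4,\dots\}$ be nondecreasing along each arm, starting from $O$. Its superlevel sets are admissible, so they define a fixed scheme whose numbers $r_k$ are the values of $r$. These values at least double from one threshold to the next, and \eqref{eq:fixed} gives
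\begin{equation}\label{eq:design}
\Var=\sum_{y\in E^\circ}\frac{\pi(y)\Gamma f(y)}{r(y)},\qquad \Cost\le2\,\E\max_{t<\zeta}r(Y_t)\le2\sum_{y\in E^\circ}\pi(y)r(y).
\end{equation}
We call a state \emph{fair} if the chain advances from it by one with probability $1/2$ and is killed otherwise. At a fair state, $\Gamma f=f^2$.

\begin{proof}[Proof of Proposition \ref{prop:single}]
Take two arms of length $2n$. By symmetry, assume that $\max_{k\le n}\Psi(1,k)\ge\max_{k\le n}\Psi(2,k)$. Let the states $(1,k)$ with $k\ge n$ and $(2,k)$ with $k<n$ be fair. From the other states of the arms, the chain advances by one surely. Then $p=2^{-n}$.

A superlevel set of $\Psi$ that contains $O$ or some $(2,k)$, $k\le n$, is entered with probability at least $1/2$. In a fixed scheme based on $\Psi$, the moves from $(2,k)$, $k<n$, are therefore made with weight at least $1/(2\Cost)$. Since $\sum_{k<n}\pi(2,k)\Gamma f(2,k)=p(1-p)/2$, formula \eqref{eq:fixed} gives (i).

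For (ii), take $r=1/\pi$ in \eqref{eq:design}. At the $2n$ fair states $\pi f=p/2$, and elsewhere $\Gamma f=0$. Hence $\Var=np^2/2$ and $\Cost\le2(4n+1)$. We conclude by \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
With $K=n$ and $N=\lceil64C\rceil$, inequality \eqref{eq:oracle} gives $\E|\widehat p-p|\le\eps p/4$. The cost is $sN(n+1)\le130\,snC$. Markov's inequality proves the upper bound.

\emph{The chains.} Let $\delta=3\eps$. Choose the integer $d$ such that
\[
\eta:=s\delta\,2^{-d}\in[432/C,\ 864/C).
\]
The assumptions on $C$ give $\eta<1/2$ and $4<2^d\le sC\le2^{n/2}$, so that $2\le d\le n/2$. Take $s$ arms of length $n$. Under the kernel $P_0$ all their states are fair, and $p$ equals $p_0=2^{-n}$.

For $1\le i\le s$ and $0\le j<n-d$, the kernel $P_{ij}$ differs from $P_0$ only at $(i,j)$. From there the chain advances by one with probability $1/2$, jumps to $(i,j+d)$ with probability $\eta$, and is killed otherwise. Then $p=(1+\delta)p_0$. There are at least $sn/2$ such kernels.

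\emph{They belong to the class.} Choose powers of two $Q\in[20sn/\eps^2,40sn/\eps^2)$ and $Q'\in[18s/\eta,36s/\eta)$. For $P_{ij}$, set $r(O)=Q$ and $r(i',k)=Q2^k$, except that
\[
r(i,k)=\max(Q2^k,Q'2^j)\quad\text{for }k\ge j.
\]
Let $\lambda=1+s\delta\le2s$. We have $\pi(i',k)=2^{-k}/s$ and $f(i',k)=2^kp_0$, with two exceptions on arm $i$: $f$ is multiplied by $\lambda$ for $k\le j$, and $\pi$ is multiplied by $\lambda$ for $k\ge j+d$. At the two states that are not fair,
\[
\Gamma f(O)\le(1+\lambda^2/s)\,p_0^2\le5sp_0^2,\qquad\Gamma f(i,j)\le4^jp_0^2\,(2+\eta4^d).
\]
Leave aside the term $\eta4^d$. For each $k$, the states $(i',k)$ with $i'\ne i$ together contribute at most $p_0^2/Q$ to the variance in \eqref{eq:design}, and $(i,k)$ contributes at most $4sp_0^2/Q$. Since $\eta4^d=s^2\delta^2/\eta$, we obtain
\[
\Var\le\frac{5s(n+1)p_0^2}Q+\frac{s\delta^2p_0^2}{\eta Q'}\le\eps^2p_0^2\le\eps^2p^2.
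\]
Moreover, $\sum_{i'}\pi(i',k)\le2^{-k}(1+\delta)$ and $\sum_{k\ge j}\pi(i,k)\le2^{-j}(2+2\eta)/s$. Hence
\[
\Cost\le6nQ+\frac{6Q'}s\le\frac{240\,sn^2}{\eps^2}+\frac{216}\eta\le C.
\]
For $P_0$, the same bounds hold with $r(i',k)=Q2^k$ on all the arms and without the terms in $Q'$.

\emph{They are hard to distinguish.} Consider an algorithm with the required precision, and let $L$ be its cost under $P_0$. Each move from a state of an arm kills the particle with probability $1/2$, and a particle is killed at most once. The mean number of such moves is thus at most $2L$. So, for one of the pairs $(i,j)$ above, the mean number of moves from $(i,j)$ under $P_0$ is at most $4L/(sn)$.

Couple the runs under $P_0$ and $P_{ij}$ so that they can separate only at a move from $(i,j)$, with probability $\eta$ each time. Their outputs differ with probability at most $4\eta L/(sn)$. On the other hand, $1+\eps<(1-\eps)(1+\delta)$, so no output is accurate for both chains. Both runs are accurate with probability at least $1/2$. Therefore $4\eta L/(sn)\ge1/2$, and
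\[
L\ge\frac{sn}{8\eta}\ge\frac{snC}{6912}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moment}]
Fix an integer $b$ with $b(1-1/\beta)\ge3/2$. For an integer $u\ge1$, let $q=4^{-u}$ and $n=(2b-1)u$, so that $2^{-n}=q^{b-1/2}$. The first arm has $n$ fair states. The second has length $b$. From $(2,j-1)$ the chain advances by one with probability $q_j$ and is killed otherwise. Thus
\[
p=\tfrac12(2^{-n}+q_1\cdots q_b).
\]
The chain of the statement has $q_j=q$ for all $j$, and then $2^{-n-1}\le p\le2^{-n}$.

(i) Take $r=1/\pi$. At $O$ and on the first arm, $\pi^2\Gamma f\le4^{-n}/4\le p^2$. At $(2,k)$, we have $\pi^2\Gamma f\le\frac14q^{2k}\cdot q\cdot q^{2(b-k-1)}=4^{-n}/4$. By \eqref{eq:design}, $\Var\cdot\Cost\le2(n+b+1)^2p^2\le18n^2p^2$.

(ii) We use a higher order information inequality, in the manner of \citet{Bh}. The algorithm makes at most $L$ moves from each state. We may thus read the outcomes of the moves from $(2,j-1)$ off independent Bernoulli variables $X_{j1},\dots,X_{jL}$ of parameter $q_j$. The function $\E[\check p\mid X]$ does not depend on the $q_j$. Unbiasedness is therefore an identity between polynomials in $(q_1,\dots,q_b)\in(0,1)^b$. Differentiating it once in each variable at $(q,\dots,q)$ gives
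\[
\E\Big[\check p\prod_{j=1}^b\Sigma_j\Big]=\frac12,\qquad\text{where}\quad\Sigma_j=\sum_{t=1}^L\frac{X_{jt}-q}{q(1-q)}.
\]
The $\Sigma_j$ are independent and centred, so we may replace $\check p$ by $\check p-p$. Let $\beta'$ be the exponent conjugate to $\beta$. Since $\E|X_{jt}-q|^{\beta'}\le2q$ and $q\le1/4$, we have $\|\Sigma_j\|_{L^{\beta'}}\le3Lq^{-1/\beta}$. H\"older's inequality and $p\le q^{b-1/2}$ yield
\[
\frac{\|\check p-p\|_{L^\beta}}p\ge\frac{q^{\,b/\beta-b+1/2}}{2(3L)^b}\ge\frac1{2q(3L)^b}.
\]
If the left-hand side is at most $1$, then $L\ge q^{-1/b}/6\ge2^{n/b^2}/6$. We take $c=1/b^2$.
\end{proof}

\end{document}
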